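\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\inp}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\smax}{\operatorname{smax}}

\title{Doubling the G\"uler-type acceleration: sharp asymptotic rates for convex problems with a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study deterministic first-order methods for minimizing $f+g$ in arbitrary dimension, where $f$ is convex and $L$-smooth, $g$ is convex with a proximal oracle, and a solution lies within distance $R$ of the initial point. G\"uler-type acceleration lowers Nesterov's bound $2LR^2/N^2$ to $LR^2/N^2$, which is known to be asymptotically optimal for this class. We show that a second factor of two is available when $\nabla^2f$ is $M$-Lipschitz. For every fixed $M>0$, the minimax error after $N$ oracle calls is $(\frac12+o(1))LR^2/N^2$, and a fixed-step method attains it. We also locate the range of this law. For $g=0$, the leading constant is $\frac18$ if $MR/L\ll N^{-2}$, it is $\frac12$ if $N^{-2}\ll MR/L\ll N^{3/2}$, and it is $1$ if $MR/L\gg N^{3/2}$. The last two statements also hold for composite problems. The upper bound uses negative terms that continuity of the Hessian adds to the convexity inequalities. The matching lower bound uses a function that differs from a quadratic by $O(N^{-2})$ in every derivative. The results are asymptotic in $N$.
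\end{abstract}

\textbf{Keywords:} G\"uler-type acceleration; Proximal gradient; Oracle complexity; Lipschitz Hessian

\textbf{AMS subject classifications:} 90C25; 90C60; 68Q25

\section{Introduction}
Nesterov's acceleration \cite{nesterov} attains the optimal order $O(1/N^2)$ in smooth convex minimization. G\"uler \cite{guler} added a second extrapolation term in the proximal point algorithm. The same term appears in the optimized gradient method (OGM) \cite{DT,KF}, whose error bound is half of Nesterov's. We ask how much further this kind of acceleration can go.

Consider the problem
\begin{equation}\label{P}
F^*=\min_{x\in\R^d}F(x),\qquad F=f+g,
\end{equation}
where $f:\R^d\to\R$ is convex with an $L$-Lipschitz gradient and $g$ is proper, closed and convex. We assume that a minimizer $x^*$ lies within distance $R$ of the initial point. Zhou, Hou, Cai and Sun \cite{ZHCS} interpret G\"uler's step as a way of using a negative square that the usual proof discards. With $\alpha\in(0,1]$ and Nesterov's sequence $t_k=1/\theta_k$, their G\"uler-type proximal gradient method (GPGM) is
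\begin{equation}\label{GPGM}
\begin{aligned}
x_k&=(1-\theta_k)y_{k-1}+\theta_kw_{k-1},&
z_k&=\prox_{\alpha t_kg/L}\big(w_{k-1}-\tfrac{\alpha t_k}{L}\nabla f(x_k)\big),\\
y_k&=(1-\theta_k)y_{k-1}+\theta_kz_k,&
w_k&=(2-\alpha)z_k-(1-\alpha)w_{k-1}.
\end{aligned}
\end{equation}
Its a priori bound $2LR^2/(\alpha(2-\alpha)(N+1)^2)$ is smallest at $\alpha=1$, which is Nesterov's second method \cite{AT,tseng}. The full factor of two for \eqref{P} is achieved by OptISTA \cite[Theorem 1]{JDR}, whose error is at most $LR^2/(N+1)^2$.

OGM and OptISTA are exactly optimal on their problem classes \cite{drori,JDR}, so the question might appear closed. However, those classes allow the Hessian to jump. Common losses, including the logistic and quadratic ones tested in \cite{ZHCS}, have Lipschitz Hessians. This cannot improve the order $1/N^2$, since quadratics already have minimax error $\sim LR^2/(8N^2)$ \cite{nemirovsky}. It leaves the leading constant somewhere between $\frac18$ and $1$. We show that the answer is neither endpoint and does not depend on the Lipschitz constant of the Hessian.

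Let $\mathcal R_N$ be the smallest worst-case value of $F(\text{output})-F^*$ over deterministic methods that make at most $N$ calls to $(f,\nabla f)$ and at most $N$ proximal calls. The worst case is over all dimensions and all instances of \eqref{P} for which $\nabla^2f$ is $M$-Lipschitz in operator norm. Methods may know $L,M,R$ and $N$. Let $\mathcal R_N^0$ be the same quantity for $g=0$.

\begin{theorem}\label{main}
Fix $L,R>0$, let $M\ge0$ depend on $N$, and put $\chi=MR/L$. As $N\to\infty$:
\begin{itemize}
\item[(i)] if $N^2\chi\to0$, then $\mathcal R_N^0\sim LR^2/(8N^2)$;
\item[(ii)] if $N^2\chi\to\infty$ and $N^{-3/2}\chi\to0$, then $\mathcal R_N\sim\mathcal R_N^0\sim LR^2/(2N^2)$;
\item[(iii)] if $N^{-3/2}\chi\to\infty$, then $\mathcal R_N\sim\mathcal R_N^0\sim LR^2/N^2$.
\end{itemize}
In particular, (ii) applies to every fixed $M>0$.
\end{theorem}

Our contributions are the following.
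\begin{itemize}
\item We give a fixed-step reflected proximal gradient method (RPGM). It asymptotically halves the bounds of OGM and OptISTA under any fixed modulus of continuity of $\nabla^2f$, without evaluating a Hessian.
\item We give a safeguarded version that needs continuity of $\nabla^2f$ only at the scale $RN^{-3/2}$. We show that this scale is sharp.
\item We prove that deterministic methods cannot improve the constant $\frac12$, even on $C^\infty$ functions that are almost quadratic. Thus the constant $\frac18$ for quadratics jumps by a factor of four for any fixed $M>0$.
\end{itemize}

\begin{table}[h]
\centering
\caption{The constant $c$ in the rate $(c+o(1))LR^2/N^2$.}
\begin{tabular}{llcc}
\toprule
Problem class & Method & $c$ & Matching lower bound\\
\midrule
$L$-smooth $f$, any $g$ & GPGM \cite{ZHCS} & $\frac{2}{\alpha(2-\alpha)}$ & none\\
$L$-smooth $f$, any $g$ & OptISTA \cite{JDR} & $1$ & \cite{drori,JDR}\\
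fixed $M>0$, any $g$ & RPGM & $1/2$ & Theorem \ref{lowhalf}\\
quadratic $f$, $g=0$ & Chebyshev & $1/8$ & \cite{nemirovsky}\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier result known to us is that of Van Scoy and Lessard \cite{VL}. They use twice continuous differentiability to improve the asymptotic linear rate for strongly convex problems, a rate governed by the Hessian at the minimizer. Here the iterates may stay at distance of order $R$ from the minimizer, and the Hessian may change by order $L$ along the way. First-order lower bounds under higher-order smoothness have been studied for nonconvex problems \cite{CDHS,zhou}.

Section 2 collects preliminaries. Sections 3 and 4 present the two methods and their analysis. Section 5 proves the lower bounds and Theorem \ref{main}, and Section 6 concludes.

\section{Notation and Preliminaries}
Vectors carry the Euclidean norm and matrices the operator norm. We write $\prox_{cg}(w)=\arg\min_z\{cg(z)+\frac12\norm{z-w}^2\}$. For $f\in C^2$, put
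\begin{gather*}
\ell_x(u)=f(x)+\inp{\nabla f(x),u-x},\qquad D(u,x)=f(u)-\ell_x(u),\\
\omega_f(r)=\sup_{\norm{x-x'}\le r}\norm{\nabla^2f(x)-\nabla^2f(x')}.
\end{gather*}
After dividing $F$ by $L$, \emph{we take $L=1$ in all algorithms, lemmas and proofs}. We use the standard inequalities
\[
\tfrac12\norm{\nabla f(u)-\nabla f(x)}^2\le D(u,x)\le\tfrac12\norm{u-x}^2
\]
and the identity $D(u,x)+D(x,u)=\inp{\nabla f(u)-\nabla f(x),u-x}$.

The accuracy parameter $\eta$ lies in $(0,\eta_0]$, where $\eta_0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute, and those in $O_j(\cdot)$ depend only on $j$. We set
\[
\phi=4(1-2\eta),\qquad \mu=\eta^{12}.
\]
Given $t_0\ge0$, let $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$ and $\theta_k=1/t_k$. Then $t_k(t_k-1)=t_{k-1}^2$, $\frac12\le t_k-t_{k-1}\le1$ and $t_k/k\to\frac12$.

\begin{lemma}\end{lemma}
\begin{lemma}[{\cite{AT,tseng}; \cite[Theorem 3.1]{ZHCS}}]\label{warm}
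For $\alpha=1$ and $t_0=0$, method \eqref{GPGM} satisfies
\[
F(y_k)-F^*\le\frac{2(R^2-\norm{z_k-x^*}^2)}{(k+1)^2}.
\]
In particular, the points $z_k$ and their averages $y_k$ lie within distance $R$ of $x^*$.
\end{lemma}

The next lemma supplies two negative terms. The first is a local form of cocoercivity. The second is Glaeser's inequality \cite{glaeser}, which we shall apply to a Jensen gap of $f$.

\begin{lemma}\label{neg}
\begin{itemize}
\item[(i)] Let $H=\nabla^2f(x)+\mu I$ and $\delta=\nabla f(x')-\nabla f(x)$. If $\omega_f(\norm\delta/\mu)\le\mu$, then $D(x,x')\ge\frac12\inp{\delta,H^{-1}\delta}$.
\item[(ii)] Let $\Psi\ge0$ be $C^2$, with $\norm{\nabla^2\Psi}\le\nu$ on the ball of radius $\norm{\nabla\Psi(0)}/\nu$ about $0$. Then $\norm{\nabla\Psi(0)}^2\le2\nu\Psi(0)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take $v=H^{-1}\delta$ in $0\le D(x+v,x')=D(x,x')-\inp{\delta,v}+D(x+v,x)$, and use $D(x+v,x)\le\frac12\inp{v,Hv}$. For (ii), evaluate $\Psi$ at $-\nabla\Psi(0)/\nu$.
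\end{proof}

We also recall the resisting oracle of Nemirovski and Yudin \cite{NY}.

\begin{lemma}\label{resist}
Let $f:\R^n\to\R$ be differentiable, and let $V_0\subset\dots\subset V_N$ be coordinate subspaces with $\nabla f(V_{i-1})\subset V_i$. For every deterministic method with $N$ calls in dimension $d=n+N+1$, there is a $d\times n$ matrix $U$ with orthonormal columns such that its output $x$ on $f(U^\top\cdot)$ satisfies $U^\top x\in V_N$.
\end{lemma}
\begin{proof}
First fix the columns belonging to $V_0$. After the $i$th query, fix the new columns belonging to $V_i$. After the output, fix the rest. Choose every column orthogonal to the earlier columns and to all points produced so far. The $i$th query then maps into $V_{i-1}$, so its answer involves only columns that have been fixed. Likewise, the output maps into $V_N$.
\end{proof}

This change of variables preserves convexity, derivative bounds and the distance from $0$ to the set of minimizers.

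\section{The reflected G\"uler-type PGM}
In this section, we take the extrapolation in \eqref{GPGM} to its limit, the reflection $2z_k-w_{k-1}$, and we almost double the largest step size. Stability comes from a moving average $s_k$ that exchanges a little momentum with $w_k$.

\begin{algorithm}[h]
\caption{Reflected proximal gradient method (RPGM)}\label{alg1}
\begin{algorithmic}[1]
\Require $\eta$, $t_0$, $y_0\in\operatorname{dom}g$, $w_0=s_0$; put $x_0=y_0$, $\gamma_1=0$ and $\gamma_k=\eta^4$ for $k\ge2$
\For{$k=1,\dots,n$}
\State with $c_k=\phi t_k$, compute
\begin{align*}
x_k&=(1-\theta_k)y_{k-1}+\tfrac12\theta_k(w_{k-1}+s_{k-1})\\
G_k&=\nabla f(x_k)+\gamma_k(\nabla f(x_k)-\nabla f(x_{k-1}))\\
z_k&=\prox_{c_kg/2}(w_{k-1}-\tfrac12c_kG_k)\\
y_k&=(1-\theta_k)y_{k-1}+\theta_kz_k\\
e_k&=2z_k-w_{k-1}-s_{k-1}\\
w_k&=2z_k-w_{k-1}-\eta^2e_k,\qquad s_k=s_{k-1}+\eta e_k
\end{align*}
\EndFor
\Ensure $y_n$
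\end{algorithmic}
\end{algorithm}

For $g=0$ and rapidly oscillating components, RPGM behaves like the St\"ormer--Verlet scheme \cite{HLW} for the differential equation of \cite{SBC}, run near its stability limit. For slowly varying components we have $s_k\approx w_k$, and the query point is that of \eqref{GPGM}. The term $\gamma_k$ is a small Hessian-driven damping in the sense of \cite{ACFR}.

We use the following notation. Let $B_k=\phi t_k^2$, so that $B_k-B_{k-1}=c_k$. Put $e_0=0$, $\ell_k=\ell_{x_k}$ and
\[
u_k=t_k(\nabla f(x_{k+1})-\nabla f(x_k)),\qquad H_k=\nabla^2f(x_k)+\mu I.
\]
The proximal step gives $\xi_k=2(w_{k-1}-z_k)/c_k-G_k\in\partial g(z_k)$. With $\bar x=\frac12(x_n+y_n)$, define the affine functions
\begin{equation}\label{Lam}
\begin{aligned}
\Lambda_k&=\ell_k+\gamma_k(\ell_k-\ell_{k-1})+g(z_k)+\inp{\xi_k,\cdot-z_k},\\
\Lambda&=\sum_{k=1}^nc_k\Lambda_k+c_n(\ell_{\bar x}-\ell_n).
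\end{aligned}
\end{equation}
If $t_0\ge1$, then $c_{k+1}\le2c_k$, so every linearization of $f$ has a nonnegative total coefficient in $\Lambda$. Hence
\begin{equation}\label{minor}
\Lambda\le(B_n-B_0)F.
\end{equation}

Both of our upper bounds rest on the next lemma.

\begin{lemma}\label{core}
Let $t_0\ge1/\mu$ and $0\le J<n$. If $J=0$, assume that $y_0=w_0$. Suppose that, for some $\sigma>0$,
\begin{gather*}
\theta_k\norm{u_k}\le\sigma\quad(k<n),\qquad \theta_k\norm{e_k}\le\sigma\quad(k\le n),\\
\omega_f(\eta^{-25}\sigma)\le\eta^{25},\qquad \norm{H_{k+1}-H_k}\le\eta^{25}\quad(J\le k<n).
\end{gather*}
Then, for every $x$,
\begin{multline}\label{coreineq}
B_nF(y_n)-B_0F(y_0)+\frac\eta2\norm{s_n-x}^2+\frac{\eta^3}2\norm{e_n}^2\\
\le\Lambda(x)+\frac{1+\eta}2\norm{w_0-x}^2+\eta^{-14}\sum_{k=0}^J(\norm{u_k}^2+\norm{e_k}^2).
\end{multline}
\end{lemma}

\begin{proof}
Write $|v|_k^2=\inp{v,H_k^{-1}v}$ and
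\[
\Delta_k=x_{k+1}-x_k,\qquad S_k=t_k\inp{u_k,\Delta_k}\ge\norm{u_k}^2,\qquad Z_k=S_k+\norm{e_k}^2.
\]
If $J=0$, then $Z_0=0$. Note that $\theta_k\le\mu$ and $t_k/t_{k-1}=1+O(\mu)$. Let $p_k=\frac12(w_k+s_k)$, $\beta=1-\eta^2/2$ and $\beta_\pm=\beta\pm\eta/2$. The updates give
\begin{equation}\label{kin}
\begin{gathered}
z_k=p_{k-1}+\tfrac12e_k,\qquad y_k-x_k=\tfrac12\theta_ke_k,\qquad w_k-p_k=p_k-s_k=(\beta_--\tfrac12)e_k,\\
p_{k-1}-x_k=(t_k-1)(x_k-y_{k-1})=(t_k-1)(\Delta_{k-1}-\tfrac12\theta_{k-1}e_{k-1}).
\end{gathered}
\end{equation}

\emph{Step 1: the basic estimate.} Let $W_k=\frac12\norm{w_k-x}^2+\frac\eta2\norm{s_k-x}^2$. Expanding the squares yields
\begin{equation}\label{prox}
c_k(\Lambda_k(z_k)-\Lambda_k(x))=2\inp{w_{k-1}-z_k,z_k-x}
=W_{k-1}-W_k-\eta^2\beta_-\norm{e_k}^2,
\end{equation}
where $\beta_-\ge1-\eta$. By \eqref{kin}, $t_k(z_k-x_k)=t_{k-1}^2\Delta_{k-1}+\frac12(t_ke_k-t_{k-1}e_{k-1})$. Since $(\ell_k-\ell_{k-1})(x_k)\ge0$, we obtain
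\begin{equation}\label{damp}
t_k(\ell_k-\ell_{k-1})(z_k)\ge S_{k-1}+\tfrac12\inp{u_{k-1},\tfrac{t_k}{t_{k-1}}e_k-e_{k-1}}
\ge\tfrac12S_{k-1}-\norm{e_k}^2-\norm{e_{k-1}}^2.
\end{equation}
Put $A_k=t_k^2(\ell_k-\ell_{k+1})(y_k)$ for $k<n-1$, and $A_{n-1}=t_{n-1}^2(\ell_{n-1}-\ell_{\bar x})(y_{n-1})$. Sum the identities $B_k\ell_k(y_k)=B_{k-1}\ell_k(y_{k-1})+c_k\ell_k(z_k)$, using $\ell_{\bar x}$ in place of $\ell_n$ in the last one. Convexity of $g$, \eqref{prox} and \eqref{damp} give
\begin{equation}\label{basic}
\begin{aligned}
&B_nF(y_n)-B_0F(y_0)-\Lambda(x)\le W_0-W_n+\inp{v,z_n-x}+B_nD(y_n,\bar x)\\
&\qquad-\phi\sum_{k=0}^{n-1}A_k-(\eta^2-\eta^3-8\eta^4)\sum_{k=1}^n\norm{e_k}^2-\eta^4\sum_{k=1}^{n-1}S_k,
\end{aligned}
\end{equation}
where $v=c_n(\nabla f(\bar x)-\nabla f(x_n))$.

\emph{Step 2: the first negative term.} For $k<n-1$ we have $A_k=t_k^2D(x_k,x_{k+1})-\frac12\inp{u_k,e_k}$. Lemma \ref{neg}(i) gives $A_k\ge A_k'$, where for all $k<n$
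\[
A_k'=\tfrac12|u_k|_k^2-\tfrac12\inp{u_k,e_k}.
\]
Set $b_k^\pm=u_k-\beta_\pm H_ke_k$. The same lemma gives $|u_k|_k^2\le2S_k$, so $|b_k^\pm|_k^2=O(Z_k)$. With $h=u_k-\beta H_ke_k$, we have
\[
A_k'=\tfrac12|h|_k^2+(\beta-\tfrac12)\inp{h,e_k}-\tfrac12\beta(1-\beta)\inp{e_k,H_ke_k}
\]
and $|b_k^-|_k^2-|b_k^+|_k^2=2\eta\inp{h,e_k}$. Since $\beta\norm{H_k}\le1$,
\begin{equation}\label{store}
A_k'\ge\frac{1-\eta^2}{4\eta}\big(|b_k^-|_k^2-|b_k^+|_k^2\big)-\frac{\eta^2}4\norm{e_k}^2.
\end{equation}

\emph{Step 3: the second negative term.} We show that \eqref{store} almost telescopes. Let $J<k<n$ and $\lambda=(t_k-1)/t_{k+1}$, so that $\lambda\in(0,1)$ and $\lambda=1+O(\mu)$. Put $a=\Delta_k-\lambda\Delta_{k-1}$. By \eqref{kin},
\begin{gather*}
a=\tfrac12\theta_ke_k-\tfrac\lambda2\theta_{k-1}e_{k-1}+\theta_{k+1}(p_k-p_{k-1}-\tfrac12\theta_ke_k),\\
p_k-p_{k-1}=(\beta_+-\tfrac12)e_k-(\beta_--\tfrac12)e_{k-1}.
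\end{gather*}
Therefore $\norm a=O(\sigma)$ and
\begin{equation}\label{acc}
t_ka=\beta_+e_k-\beta_-e_{k-1}+O(\mu)(\norm{e_k}+\norm{e_{k-1}}).
\end{equation}
Let $x'=(x_{k+1}+\lambda x_{k-1})/(1+\lambda)=x_k+a/(1+\lambda)$, and consider the Jensen gap
\[
\Psi(\zeta)=f(x_{k+1}+\zeta)+\lambda f(x_{k-1}+\zeta)-(1+\lambda)f(x'+\zeta)\ge0.
\]
It satisfies $\Psi(0)\le D(x_{k+1},x_k)+\lambda D(x_{k-1},x_k)$, so $t_k^2\Psi(0)=O(S_k+S_{k-1})$. Moreover,
\begin{equation}\label{gradpsi}
\nabla\Psi(0)=\theta_ku_k-\lambda\theta_{k-1}u_{k-1}-H_ka+O(\mu)\norm a,
\end{equation}
which has norm $O(\sigma)$.

For $\norm\zeta\le\frac12\eta^{-25}\sigma$, the three Hessians in $\nabla^2\Psi(\zeta)$ are within $2\eta^{25}$ of $\nabla^2f(x_k)$. Thus $\norm{\nabla^2\Psi(\zeta)}\le8\eta^{25}\le\mu^2$. This ball contains the one required by Lemma \ref{neg}(ii) for $\nu=\mu^2$, and so
\[
t_k\norm{\nabla\Psi(0)}=O(\mu)\sqrt{S_k+S_{k-1}}.
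\]
Combining this with \eqref{acc} and \eqref{gradpsi} gives $\norm{b_k^+-b_{k-1}^-}=O(\mu)\sqrt{Z_k+Z_{k-1}}$. Also $H_k^{-1}\preceq(1+\mu)H_{k-1}^{-1}$. Hence
\[
|b_k^+|_k^2-|b_{k-1}^-|_{k-1}^2
\le\frac{2}{\sqrt\mu}|b_k^+|_k\norm{b_k^+-b_{k-1}^-}+\mu|b_{k-1}^-|_{k-1}^2
=O(\eta^6)(Z_k+Z_{k-1}).
\]
For $k\le J$, we use instead $|b_k^+|_k^2=O(1/\mu)(\norm{u_k}^2+\norm{e_k}^2)$. Summing \eqref{store}, we find
\begin{equation}\label{sumA}
\begin{aligned}
\phi\sum_{k=0}^{n-1}A_k'\ge{}&\frac{\phi(1-\eta^2)}{4\eta}|b_{n-1}^-|_{n-1}^2-(\eta^2-2\eta^3)\sum_{k=1}^{n-1}\norm{e_k}^2\\
&-O(\eta^5)\sum_{k=1}^{n-1}Z_k-\eta^{-14}\sum_{k=0}^J(\norm{u_k}^2+\norm{e_k}^2).
\end{aligned}
\end{equation}

\emph{Step 4: the last iteration.} Write $H=H_{n-1}$, $|\cdot|=|\cdot|_{n-1}$ and $b=b_{n-1}^-$. Since $\bar x-x_n=y_n-\bar x=\frac14\theta_ne_n$,
\[
\bar u:=t_{n-1}(\nabla f(\bar x)-\nabla f(x_n))=\tfrac14He_n+O(\mu)\norm{e_n},\qquad v=\phi(1+O(\mu))\bar u.
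\]
Consequently, each of the following holds up to an error $O(\mu)\norm{e_n}^2$:
\[
\inp{e_n,He_n}=16|\bar u|^2,\quad \inp{\bar u,e_n}=4|\bar u|^2,\quad t_n^2D(y_n,\bar x)=\tfrac12|\bar u|^2,\quad \norm v^2\le\phi^2|\bar u|^2.
\]
Lemma \ref{neg}(i), applied to $x_{n-1}$ and $\bar x$, gives
\begin{align*}
A_{n-1}&\ge\tfrac12|u_{n-1}+\bar u|^2-\tfrac12\inp{u_{n-1}+\bar u,e_{n-1}}\\
&=A_{n-1}'+\inp{\bar u,H^{-1}b+(\beta_--\tfrac12)e_{n-1}}+\tfrac12|\bar u|^2.
\end{align*}
Moreover,
\begin{gather*}
\inp{v,z_n-x}-\tfrac12\norm{w_n-x}^2\le\inp{v,z_n-w_n}+\tfrac12\norm v^2,\\
z_n-w_n=(\beta_--\tfrac12)e_{n-1}-(\tfrac12-\eta^2)e_n.
\end{gather*}
The terms in $e_{n-1}$ cancel. Up to an error $O(\mu)(\norm{e_n}^2+\norm{e_{n-1}}^2)$, we get
\begin{multline}\label{exit}
\inp{v,z_n-x}-\tfrac12\norm{w_n-x}^2+B_nD(y_n,\bar x)-\phi(A_{n-1}-A_{n-1}')\\
\le\phi\big(|\bar u||b|-4\eta(1-\eta)|\bar u|^2\big)\le\frac{\phi|b|^2}{16\eta(1-\eta)}.
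\end{multline}

Insert \eqref{sumA} and \eqref{exit} into \eqref{basic}. The total coefficient of $|b|^2$ is negative. That of each $S_k$ is at most $-\eta^4+O(\eta^5)\le0$, and that of each $\norm{e_k}^2$ is at most $-\eta^3+O(\eta^4)\le-\eta^3/2$, apart from the sum over $k\le J$. This proves \eqref{coreineq}.
\end{proof}

We now derive the convergence rate of RPGM.

\begin{theorem}\label{fixed}
Let $f\in C^2$ in \eqref{P}, $\eta\le\eta_0$, $N\ge\eta^{-14}$ and $\omega_f(\eta^{-29}R/N)\le\eta^{25}L$. Let $y_0$ be the result of $\lceil\eta N\rceil$ steps of the method in Lemma \ref{warm}. Run Algorithm \ref{alg1} for $n=N-\lceil\eta N\rceil$ steps, with $t_0=\eta^2N$ and $w_0=s_0=y_0$. Then
\[
F(y_n)-F^*\le(1+6\eta)\frac{LR^2}{2N^2}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{warm},
\begin{equation}\label{P0}
P_0:=B_0(F(y_0)-F^*)+\frac{1+\eta}2\norm{y_0-x^*}^2\le\frac{1+\eta+16\eta^2}2R^2.
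\end{equation}
We prove by induction that
\begin{equation}\label{ind}
B_k(F(y_k)-F^*)+\frac\eta2\norm{s_k-x^*}^2+\frac{\eta^3}2\norm{e_k}^2\le P_0.
\end{equation}
This holds for $k=0$. Assume it for all $k<j$, and put $\varrho=\eta^{-3/2}R$. By \eqref{kin}, the points $s_k,w_k,z_k$ with $k<j$, and hence their averages, are within $O(\varrho)$ of $x^*$. Thus $\norm{\Delta_k}=O(\theta_k\varrho)$ for $k<j$.

Since $D(y_{j-1},x^*)\le F(y_{j-1})-F^*=O(\theta_j^2R^2)$, we also have $\norm{G_j-\nabla f(x^*)}=O(\theta_j\varrho)$. Now $x^*=\prox_{c_jg/2}(x^*-\frac12c_j\nabla f(x^*))$, and the proximal map is nonexpansive. Hence $\norm{z_j-x^*}$ and $\norm{e_j}$ are $O(\varrho)$.

Therefore $\sigma=\eta^{-4}R/N$ bounds $\norm{\Delta_k}$ and $\theta_k\norm{u_k}$ for $k<j$, and $\theta_k\norm{e_k}$ for $k\le j$. Lemma \ref{core} applies to the first $j$ steps with $J=0$. Its last term vanishes, so \eqref{minor} at $x^*$ gives \eqref{ind} for $k=j$.

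Finally, $B_n\ge\phi(t_0+n/2)^2\ge(1-2\eta)(1-\eta)^2N^2$. Together with \eqref{P0} and \eqref{ind}, this proves the bound.
\end{proof}

\begin{remark}
The method uses one gradient and one proximal call per step, and its coefficients depend only on $L$, $N$ and $\eta$. For example, $\eta=\min\{\eta_0,1/\log N\}$ gives the rate $(\frac12+o(1))LR^2/N^2$ for every fixed $M$ and $R$, without knowledge of either.
\end{remark}

\section{The safeguarded G\"uler-type PGM}
Theorem \ref{fixed} covers $\chi=o(N)$, because consecutive query points are about $R/N$ apart. We now reach $\chi=o(N^{3/2})$. The reason is that the Hessian of a convex function cannot oscillate along a segment on which the function is almost affine. A short probe will either find such a segment or make substantial progress.

A \emph{state} is a triple $(t,y,z)$ with $y\in\operatorname{dom}g$. With $B=\phi t^2$, its potential is
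\[
P(t,y,z)=B(F(y)-F^*)+\frac{1+\eta}2\norm{z-x^*}^2\ge0.
\]
For an integer $1\le j\le t/4$, the \emph{probe of range $j$} sets $m=16j$, $\theta=1/(8t)$, $B^+=B/(1-\theta)$ and $c=\theta B^+$, and computes
\begin{gather*}
x=y+\theta(z-y),\qquad \tilde x=x+m\theta(z-x),\qquad \ell=\ell_x+\tfrac1m(\ell_{\tilde x}-\ell_x),\\
z^+=\arg\min_u\big\{c(\ell+g)(u)+\tfrac{1+\eta}2\norm{u-z}^2\big\},\qquad y^+=y+\theta(z^+-y).
\end{gather*}
It returns the state $(t^+,y^+,z^+)$, where $\phi(t^+)^2=B^+$, and the number
\[
\Gamma=BD(y,x)+\frac{BS}{4m^2}+\frac14\norm{z^+-z}^2,\qquad S=\inp{\nabla f(\tilde x)-\nabla f(x),\tilde x-x}.
\]
A probe costs three oracle calls and one proximal call.

\begin{algorithm}[h]
\caption{Safeguarded RPGM}\label{alg2}
\begin{algorithmic}[1]
\Require $N$, $R$, $\eta$; $E=R^2/(\eta N)$, $J=\lceil\eta^{-26}\rceil$, and $T$ from \eqref{Tdef}
\State Compute $y_0$ as in Theorem \ref{fixed}, and set $(t,y,z)=(\eta^2N,y_0,y_0)$.
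\While{at least $T+7$ of the $N$ oracle calls remain}
\State Perform the probes of ranges $J+1$ and $T$ at $(t,y,z)$.
\If{one of them has $\Gamma>E$}
\State Move to the state returned by that probe.
\Else
\State Run $n=T$ steps of Algorithm \ref{alg1} from $t_0=t$, $y_0=y$, $w_0=s_0=z$.
\State Evaluate $\nabla f(\bar x)$, and move to $(t_T,\,y_T,\,z-\nabla\Lambda/(1+\eta))$, with $\Lambda$ from \eqref{Lam}.
\EndIf
\EndWhile
\Ensure $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{gain}
A probe satisfies $P(t^+,y^+,z^+)\le P(t,y,z)-\Gamma$.
\end{lemma}
\begin{proof}
Let $\Delta=z^+-z$. Since $y^+-x=\theta\Delta$, smoothness and convexity give
\[
B^+F(y^+)\le BF(y)-BD(y,x)+c(\ell+g)(z^+)-\frac cm(\ell_{\tilde x}-\ell_x)(z^+)+\frac{B^+\theta^2}2\norm\Delta^2.
\]
As $m\theta\le\frac12$, we have $(\ell_{\tilde x}-\ell_x)(z)=S/(m\theta)-D(x,\tilde x)\ge S/(2m\theta)$. Therefore
\[
\frac cm(\ell_{\tilde x}-\ell_x)(z^+)\ge\frac{B^+S}{2m^2}-\frac{B^+\theta}m\sqrt S\norm\Delta\ge\frac{B^+S}{4m^2}-B^+\theta^2\norm\Delta^2.
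\]
The definition of $z^+$ and $\ell\le f$ give
\[
c(\ell+g)(z^+)\le cF^*+\tfrac{1+\eta}2(\norm{z-x^*}^2-\norm{z^+-x^*}^2-\norm\Delta^2).
\]
Combine these inequalities and use $B^+\theta^2\le\frac18$.
\end{proof}

For the next lemma, put $r(\tau)=y+\frac\tau t(z-y)$ and $\tau_k=t(1-t^2/t_k^2)$, where $t_0=t$. For $1\le k\le t/4$,
\begin{equation}\label{tau}
\tau_k-\tau_{k-1}=\frac{t^3}{t_kt_{k-1}^2}\in[\tfrac12,1].
\end{equation}

\begin{lemma}\label{flat}
There is $C_j\ge1$, depending only on $j$, with the following property. Suppose that the probe of range $j$ has $\Gamma\le E$. Put $\varsigma=\sqrt E/t$ and $\tilde f=f-\ell_x$. Then
\begin{equation}\label{flateq}
0\le\tilde f(r(\tau))\le C_j^2\varsigma^2,\qquad\norm{\nabla\tilde f(r(\tau))}\le C_j\varsigma\qquad(0\le\tau\le2j).
\end{equation}
Moreover, Algorithm \ref{alg1}, started from this state, satisfies
\[
\norm{x_k-r(\tau_k)}\le C_j\varsigma,\quad\norm{e_k}\le C_j\sqrt E\quad(k\le j),\qquad\norm{u_k}\le C_j\sqrt E\quad(k<j).
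\]
\end{lemma}
\begin{proof}
We have $\tilde f\ge0$, $\tilde f(y)\le E/B$ and $\tilde f(\tilde x)\le S\le4m^2E/B$. The segment $[y,\tilde x]$ contains $r([0,2j])$. Convexity and $\norm{\nabla\tilde f}^2\le2\tilde f$ now give \eqref{flateq}.

Next, $\norm{z^+-z}\le2\sqrt E$ and $c\ge\phi t/8$. The optimality condition for $z^+$ therefore gives $\xi\in\partial g(z^+)$ with $\norm{\xi+\nabla f(x)}=O(\varsigma)$. Since $z^+=\prox_{c_kg/2}(z^++\frac12c_k\xi)$,
\begin{equation}\label{nonexp}
\norm{z_k-z^+}\le\norm{w_{k-1}-z^+}+\tfrac12c_k\norm{G_k+\xi}.
\end{equation}
We also have
\[
x_k-r(\tau_k)=\sum_{i=1}^{k-1}\frac{c_i}{B_k}(z_i-z)+\frac{c_k}{B_k}(p_{k-1}-z),\qquad\frac{c_i}{B_k}\le\frac1t.
\]
Suppose that $z_i,w_i,s_i$ are within $O_j(\sqrt E)$ of $z$ for $i<k$. The last formula gives $\norm{x_i-r(\tau_i)}=O_j(\varsigma)$ for $i\le k$, so $\norm{\nabla\tilde f(x_i)}=O_j(\varsigma)$ by \eqref{flateq}. This bounds $u_{k-1}$ and shows that $\norm{G_k+\xi}=O_j(\varsigma)$. By \eqref{nonexp} and the updates, $z_k,w_k,s_k$ are within $O_j(\sqrt E)$ of $z$, and $\norm{e_k}=O_j(\sqrt E)$. Induction over at most $j$ steps completes the proof.
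\end{proof}

We fix the block length, which depends only on $\eta$, as
\begin{equation}\label{Tdef}
T=\lceil2\eta^{-16}(J+1)C_{J+1}^2\rceil.
\end{equation}

\begin{theorem}\label{safe}
For every $\eta\le\eta_0$ there is $K_\eta$ with the following property. If $f\in C^2$ in \eqref{P}, $N\ge K_\eta$ and $\omega_f(K_\eta RN^{-3/2})\le\eta^{26}L$, then Algorithm \ref{alg2} returns $y$ with
\[
F(y)-F^*\le(1+O(\eta))\frac{LR^2}{2N^2}.
\]
\end{theorem}

\begin{proof}
Take $K_\eta=\max\{4T\eta^{-2},\eta^{-29}C_T\}$. The parameter $t$ never decreases, so $t\ge\eta^2N\ge4T\ge1/\mu$.

Consider a round in which both probes have $\Gamma\le E$. Apply Lemma \ref{flat} with $j=T$, and put $h=\eta^{-26}C_T\varsigma$. Then $h\le K_\eta RN^{-3/2}$, so $\omega_f(h)\le\eta^{26}$. For a unit vector $v$, the function
\[
\varphi(\tau)=\frac2{h^2}\tilde f(r(\tau)+hv)
\]
is convex and nonnegative. By \eqref{flateq} and Taylor's formula,
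\[
|\varphi(\tau)-\inp{v,\nabla^2f(r(\tau))v}|\le4\eta^{26}\qquad(0\le\tau\le2T).
\]
Thus $0\le\varphi\le2$ on $[0,2T]$. By convexity, $\varphi$ is $4/J$-Lipschitz on $[J/2,T]$. Using \eqref{tau} and $\norm{x_k-r(\tau_k)}\le h$, and maximizing over $v$, we obtain
\[
\norm{H_{k+1}-H_k}\le\frac4J+10\eta^{26}\le\eta^{25}\qquad(J\le k<T).
\]
Hence Lemma \ref{core} applies with $\sigma=C_T\varsigma$.

By Lemma \ref{flat} with $j=J+1$, the last term in \eqref{coreineq} is at most $2\eta^{-14}(J+1)C_{J+1}^2E\le\eta TR^2/N$. Evaluate \eqref{coreineq} at $z'=z-\nabla\Lambda/(1+\eta)$, and use \eqref{minor} together with
\[
\Lambda(z')+\tfrac{1+\eta}2\norm{z'-z}^2=\Lambda(x^*)+\tfrac{1+\eta}2(\norm{z-x^*}^2-\norm{z'-x^*}^2).
\]
This shows that the block raises $P$ by at most $\eta TR^2/N$.

There are at most $N/T$ blocks, so their total increase is at most $\eta R^2$. By \eqref{P0} and Lemma \ref{gain}, $P\le(\frac12+O(\eta))R^2$ throughout. Since $P\ge0$, at most $R^2/E=\eta N$ rounds end with a probe.

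Such a round costs six oracle calls, and a round with a block costs $T+7$. The blocks therefore contain at least $(1-O(\eta))N$ steps in total. Each step raises $t$ by at least $\frac12$, so the final state has $B\ge(1-O(\eta))N^2$. The result follows from $F(y)-F^*\le P/B$.
\end{proof}

\section{Lower complexity bounds}
In this section $g=0$ and the initial point is $0$. By scaling, we take $R=1$ in the proofs. Fix an even $C^\infty$ probability density $q$ supported in $[-\frac12,\frac12]$ with $\mathcal I=\int(q')^2/q<\infty$, for example the normalized square of a bump function. The vector $\zeta$ has independent coordinates with density $q$.

\begin{theorem}\label{lowhalf}
For every $\eta\in(0,1)$ there are constants $C_{p,\eta}$ such that the following holds for all large $N$. For every deterministic method with $N$ calls, there is a convex, $L$-smooth $f\in C^\infty(\R^d)$, $d\le3N$, with a minimizer of norm $R$ and
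\[
f(\text{\rm output})-\min f\ge(1-\eta)\frac{LR^2}{2N^2}.
\]
Moreover, $f$ is a convex quadratic plus a function whose $p$th derivative is bounded by $C_{p,\eta}LR^{2-p}/N^2$ for every $p\ge1$.
\end{theorem}

\begin{proof}
We join $K$ long quadratic chains by a weak nonlinear coupling. Fix $K\ge5$, and let $t_k$ be the sequence with $t_0=0$. Put $v_{K+1}=\varepsilon=1/(2t_K^2)$ and, for $k=K,\dots,1$,
\[
v_k=\frac{v_{k+1}}{1-1/(2t_k)},\qquad\nu_k=\sqrt{v_k/t_k},\qquad\rho_k=t_k\nu_k.
\]
Then $\nu_k\rho_k=v_k=v_{k+1}+\frac12\nu_k^2$. Also $2t_{k-1}^2v_k+\rho_k^2=2t_k^2v_{k+1}$, so $\sum_k\rho_k^2=1$.

\emph{Construction.} Let $m=\lceil N/(K(K-2))\rceil$ and $n=Km$. For $x=(x_{k,i})\in\R^{Kn}$, define
\[
Q_k=\frac18\sum_{i=1}^{n-1}(x_{k,i}-x_{k,i+1})^2,\qquad
a_k=\frac{\sqrt n}m\sum_{i\le m}x_{k,i},\qquad b_k=\frac{\sqrt n}m\sum_{i>n-m}x_{k,i}.
\]
The quadratic $Q=\sum_kQ_k$ is $1$-smooth. The quantity $(a_k-b_k)/\sqrt n$ is a combination of the differences $x_{k,i}-x_{k,i+1}$ with coefficients in $[0,1]$. By the Cauchy--Schwarz inequality,
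\begin{equation}\label{spring}
4n^2Q_k\ge\tfrac12(a_k-b_k)^2.
\end{equation}
Choose $h\in C^\infty(\R)$ with $0\le h''\le1$, $h''$ compactly supported, and $h(r)=r^2/2$ for $|r|\le\max_k\nu_k$. Then
\begin{equation}\label{hub}
\nu_kr-\tfrac12\nu_k^2\le h(r)\le\tfrac12r^2.
\end{equation}
With $\delta=\varepsilon/K^2$, put $\psi_0=-v_1+2\delta$ and
\[
\psi_k=-\nu_ka_k-\sum_{j=1}^{k-1}\big(h(a_j-b_j)+\tfrac12\nu_j^2+2\delta\big),\qquad1\le k\le K.
\]
We use the regularized maximum $\smax(u)=\mathbb E\max_k(u_k+\delta\zeta_k)$, as in \cite{demailly}. It is smooth, convex and nondecreasing, it commutes with adding a constant, and $\smax\ge\max$. It is locally independent of any entry that is more than $\delta$ below the largest. Define
\[
f=Q+\frac1{4n^2}\smax(\psi_0,\dots,\psi_K).
\]

\emph{Regularity.} By \eqref{spring}, \eqref{hub} and $h''\le1$, each function $4n^2Q_j-h(a_j-b_j)$ is convex and nonnegative. Hence $4n^2f=\smax(4n^2Q+\psi_0,\dots,4n^2Q+\psi_K)$ is convex. As a function of $(a,b)$, the term $\smax(\psi_0,\dots,\psi_K)$ does not depend on $N$ and has bounded derivatives of every positive order. The map $x\mapsto(a,b)$ has norm $\sqrt K$. So the $p$th derivative of $f-Q$ is $O_{p,K}(N^{-2})$.

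\emph{The minimizer.} The point $x^*_{k,i}=\rho_k/\sqrt n$ has norm one. At this point $Q=0$ and $\psi_k\le-v_1$ for $k\ge1$, so $4n^2f(x^*)=\psi_0$. Since $4n^2f\ge\psi_0$ everywhere, $x^*$ is a minimizer.

\emph{The chain.} For $m\le i\le n-m$, let $V_{k,i}$ be spanned by the first $k-1$ blocks and the first $i$ coordinates of block $k$. On $V_{k,i}$ we have $b_k=0$, and all later blocks vanish. By \eqref{hub}, for $l>k$,
\[
\psi_l-\psi_k\le\nu_ka_k-h(a_k)-\tfrac12\nu_k^2-2\delta\le-2\delta.
\]
Only $\psi_0,\dots,\psi_k$ therefore contribute to $\nabla f$, and their gradients lie in $V_{k,m}$. The gradient of $Q$ adds at most one coordinate. Thus $\nabla f$ maps each of these nested subspaces, except the last, into the next. There are $K(n-2m+1)>N$ of them.

On the last subspace $V_{K,n-m}$, inequalities \eqref{spring} and \eqref{hub} give
\[
4n^2f\ge4n^2Q+\psi_K\ge\tfrac12a_K^2-\nu_Ka_K-\tfrac12\sum_{j<K}\nu_j^2-2(K-1)\delta\ge\psi_0+\varepsilon-2K\delta.
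\]
Divide $f$ by $1+O_K(N^{-2})$ to make it $1$-smooth, and apply Lemma \ref{resist}. As $N\to\infty$, the error is at least
\[
(1-o(1))\frac{1-2/K}{8n^2t_K^2}=(1-o(1))\frac{(1-2/K)(K-2)^2}{8t_K^2N^2}.
\]
Since $t_K/K\to\frac12$, a large $K$ proves the theorem.
\end{proof}

The next result shows that the scale $RN^{-3/2}$ in Theorem \ref{safe} is sharp. Its proof smooths a variant of Drori's function \cite{drori}.

\begin{theorem}\label{lowone}
Let $\eta\in(0,1)$ and let $N$ be large. For every deterministic method with $N$ calls, there is a convex, $L$-smooth $f$ in dimension $2N+2$, with a minimizer of norm at most $R$, on which the error is at least $LR^2/((1+4\eta)N^2)$. Its Hessian has Lipschitz constant $O(N^{3/2}L/(\eta R))$.
\end{theorem}

\begin{proof}
Put $\varepsilon=1/((1+3\eta)N^2)$, $v_k=\varepsilon(N+1)/k$, $\nu_k=\sqrt{(v_k-v_{k+1})/(1+2\eta)}$ and $h=\eta\nu_{N+1}$. Then $\nu_k$ decreases and $h\asymp\eta N^{-3/2}$. On $\R^{N+1}$, define
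\[
f_0(x)=\max_{\pi\ge0,\ \sum_k\pi_k\le1}\ \sum_{k=1}^{N+1}\big(\pi_k(v_k-\nu_kx_k)-\tfrac12\nu_k^2\pi_k^2\big),\qquad f(x)=\mathbb Ef_0(x+h\zeta).
\]
The conjugate of $f_0$ is $1$-strongly convex. So $f_0$ and $f$ are convex and $1$-smooth, and they are nonnegative. At the maximizing $\pi$ we have $\nabla f_0=-(\nu_k\pi_k)_k$.

Differentiating the density shows that the derivative of $\nabla^2f$ in a unit direction $u$ has norm at most
\[
\frac1h\mathbb E\Big|\sum_ku_k\frac{q'(\zeta_k)}{q(\zeta_k)}\Big|\le\frac{\sqrt{\mathcal I}}h.
\]
The function $f$ vanishes at $x_k^*=v_k/\nu_k+h$. Since $\sum_kv_k^2/\nu_k^2\to(1+2\eta)/(1+3\eta)$ and $h\sqrt{N+1}\to0$, we have $\norm{x^*}\le1$ for large $N$.

Suppose that $|x_j|\le h/2$ for all $j\ge k$. The derivative of the maximized expression in $\pi_k$ is at least $v_{k+1}+\frac32\eta\nu_k^2$. For $j>k$, its derivative in $\pi_j$ is at most $v_{k+1}+\frac12\eta\nu_k^2$. Hence $\pi_j=0$ for $j>k$. It follows that $\nabla f(V_{k-1})\subset V_k$, where $V_k$ is spanned by the first $k$ coordinates.

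On $V_N$, we have $f\ge f_0\ge v_{N+1}-\frac12\nu_{N+1}^2=(1-o(1))\varepsilon$. Lemma \ref{resist} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly $\mathcal R_N^0\le\mathcal R_N$. Part (ii) follows from Theorems \ref{safe} and \ref{lowhalf}, since $\omega_f(r)\le Mr$ and $\eta$ is arbitrary. Part (iii) follows from Theorem \ref{lowone} and the bound $LR^2/(N+1)^2$ of OptISTA.

For the lower bound in (i), put $x_0=(N+1)^{-1/2}$ and $f(x)=\frac18\sum_{i=1}^{N+1}(x_{i-1}-x_i)^2$ on $\R^{N+1}$. This $1$-smooth quadratic vanishes at a unit vector, and it is at least $1/(8(N+1)^2)$ when $x_{N+1}=0$. Apply Lemma \ref{resist}.

For the upper bound in (i), we use the classical polynomial \cite{nemirovsky}
\[
p(\sin^2\vartheta)=\frac{\sin((2N+1)\vartheta)}{(2N+1)\sin\vartheta}.
\]
It has degree $N$ and $p(0)=1$, with $|p(\lambda)|\le1$ and $\lambda p(\lambda)^2\le(2N+1)^{-2}$ on $[0,1]$. By Markov's inequality, $\Pi(\lambda)=(1-p(\lambda))/\lambda$ satisfies $0\le\Pi\le2N^2$ there, and hence $\lambda\Pi^2\le4N^2$.

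Let $H=\nabla^2f(0)$ and $x=-\Pi(H)\nabla f(0)$. Using finite differences, $N$ gradient calls compute $x$ to any prescribed accuracy, uniformly over the class. The vector $r=\nabla f(0)+Hx^*$ has norm at most $M/2$, and $x-x^*=-p(H)x^*-\Pi(H)r$. Hence
\[
\norm{x-x^*}\le1+N^2M,\qquad\norm{H^{1/2}(x-x^*)}\le\frac1{2N+1}+NM.
\]
As $N^2M\to0$, Taylor's formula gives $f(x)-f(x^*)\le\frac12\norm{H^{1/2}(x-x^*)}^2+O(M)\le(1+o(1))/(8N^2)$.
\end{proof}

\begin{remark}
Let $\omega\not\equiv0$ be a fixed concave, nondecreasing function with $\omega(0+)=0$. The functions in Theorem \ref{lowhalf} satisfy $\omega_f(r)=O_\eta(LN^{-2})\min\{1,r/R\}$, so $\omega_f\le\omega$ for large $N$. By Theorem \ref{fixed}, the deterministic minimax error on the class $\omega_f\le\omega$ is again $(\frac12+o(1))LR^2/N^2$. Fixed positive bounds on finitely many higher derivatives do not change this.
\end{remark}

\section{Conclusion}
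In this paper, we have carried the use of negative terms proposed in \cite{ZHCS} beyond the factor of two achieved by OGM and OptISTA. A fixed modulus of continuity of the Hessian yields exactly one more factor of two, asymptotically and for deterministic methods in high dimension. For Lipschitz Hessians, this gain is fully available when $MR/L=o(N^{3/2})$ and disappears when $MR/L\gg N^{3/2}$.

We have not optimized the powers of $\eta$. The resulting conditions on $N$ are far from practical, and we make no claim about numerical performance. We have also not determined the constants in the critical windows $MR/L\asymp N^{-2}$ and $MR/L\asymp N^{3/2}$, or for composite problems in regime (i).

\end{document}
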